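# Consistency and rates for fully grown forests of random hyperplane trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully grown forest is an average of unpruned regression trees, each built on the entire training sample. It reproduces every noisy label, so averaging is its only defence against noise. When the cuts are axis-parallel and ignore the labels, its risk in dimension $d$ cannot fall faster than $(\log n)^{-(d-1)}$. We show that oblique cuts remove this barrier. Our main object is the forest of random hyperplane search trees, in which each cell is cut by the hyperplane through $d$ of its training points. For $d\ge2$, this forest is consistent whenever the input has a density and the label is square integrable. It needs no subsampling, leaf size or bandwidth. Under Lipschitz assumptions, the risk of $M$ trees is $O(n^{-c}+1/M)$ for some $c>0$. We also construct a fully grown forest of rotated dyadic trees that attains the minimax rate $n^{-2/(d+2)}$ for $d\ge3$, and loses one logarithm for $d=2$. In both forests the cells become small and thin at once, so two trees rarely use the same label.

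## 1 Introduction

The trees of a random forest are often grown until they cannot be split further [1], and popular variants train every tree on the whole sample [2]. Most consistency proofs avoid this regime. They require either that the leaves hold a growing number of points, or that each tree sees a vanishing fraction of the data [3, 4]. Wyner et al. [5] proposed a different explanation of why forests work: each tree interpolates, and averaging confines the influence of a noisy label to a tiny region.

The theoretical support for this proposal is limited. Tang et al. [6] showed that even highly randomized deep trees can give inconsistent forests when there is no subsampling. Arnould et al. [7] proved that an interpolating median forest is consistent for uniform inputs and a smooth regression function, at a rate that is a negative power of $\log n$. By a lower bound of Lin and Jeon [8], logarithmic rates are unavoidable for axis-parallel cuts that ignore the labels. These results leave two questions open. Can a fully grown forest without subsampling be consistent with no smoothness assumption? Can it learn at a polynomial rate?

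We answer both questions positively with a classical data structure, the random hyperplane search tree [9]. Its cutting rule commutes with affine maps, so it has no tendency to make a distorted cell round again. Two independent trees therefore surround a query with long, thin cells that barely overlap. The diameters of these cells still tend to zero. The first property controls the variance, and the second controls the bias.

### 1.1 Contributions

We obtain the following results.

- For $d\ge2$, the fully grown forest of random hyperplane search trees is consistent for every input density and every square-integrable label, provided the number of trees tends to infinity (Theorem 8). It equals $Y_i$ in a neighbourhood of each training point $X_i$.

- For a Lipschitz regression function and a regular density, the same forest converges at a polynomial rate (Theorem 9). The exponent we prove is small, and we do not determine its best value.

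- A second fully grown forest, whose cutting rule does not depend on $n$, attains the minimax rate $n^{-2/(d+2)}$ for $d\ge3$ (Theorem 11). To our knowledge, all earlier rates for interpolating forests without subsampling were logarithmic.

- The consistency theorem fails if we drop the density, allow $d=1$, or bound the number of trees (Proposition 12). A single pruned tree needs no density (Corollary 13).

Section 2 reviews earlier work. Section 3 analyses the hyperplane search forest, and Section 4 constructs the minimax forest. Section 5 compares sample sizes and examines the hypotheses. Section 6 discusses what remains open.

## 2 Related works

The closest results are [6], [7] and [8]. Biau and Devroye [10] developed the connection between axis-parallel forests and layered nearest neighbours. They proved consistency for the unweighted average over those neighbours, which are polylogarithmic in number. The double bootstrap forest [11] attains the minimax rate with trees that each return one label, but it uses a resample of tuned size and well-shaped leaves. Bettinger et al. [12] show that growing aspect ratios harm single partitions. In our forests, growing aspect ratios are what reduces the variance.

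Outside the theory of forests, the Hilbert kernel estimate interpolates and is consistent without a smoothing parameter [13], but its risk has order $1/\log n$ [14]. Singular kernels with a tuned bandwidth interpolate at the minimax rate [15]. Section 4 uses the same principle, with the singular kernel produced by averaging thin boxes. Random rotations in tree ensembles were studied in [17].

Hyperplane trees are discussed as classifiers in [16, Chapter 20], and the height of the random hyperplane search tree is analysed in [9]. We borrow two ideas from other areas. Lemma 1 is a measure version of the vertex-counting argument of Chazelle and Welzl [18] for hyperplane arrangements. Deducing distortion from the norm of an averaged action on $L^2(\mathbb R^d)$ is an idea from Furstenberg's theory of random matrix products [19]. We prove the forms that we need.

## 3 Main results

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathbb R^d\times\mathbb R$, with $n\ge d\ge2$ and $\mathbb EY^2<\infty$. Let $\mu$ be the law of $X$, and put $\eta(x)=\mathbb E[Y\mid X=x]$. Unless stated otherwise, $\mu$ has a density $f$. We write $|S|$ for volume and $B(x,r)$ for a closed ball. The positive constants $c,C$ may change between lines, and depend only on $d$ unless we say otherwise.

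We call the distribution *regular* if:

- $\mu$ is supported on a convex body $\Omega\subset B(0,1)$, on which $0<f_0\le f\le f_1$;
- $f$ and $\eta$ are Lipschitz on $\Omega$;
- $\operatorname{Var}(Y\mid X)\le\sigma^2$.

**The tree.** Begin with a single leaf and insert $X_1,\dots,X_n$ in a uniformly random order. Each point *waits* in the leaf where it falls. When a leaf has $d$ waiting points, it is cut by the hyperplane through them. This creates two closed leaves with no waiting points. Equivalently, every cell is cut through $d$ of its unused points, chosen at random, for as long as this is possible.

The root is $\mathbb R^d$. For results about regular distributions we take the root to be $\Omega$, which changes no prediction on $\Omega$.

Let $L_m(x)$ be the leaf containing $x$ after $m$ insertions. The closed leaf $L_n(x)$ contains at least the $d$ points that defined its last cut. Let $X_{I(x)}$ be the sample point in $L_n(x)$ nearest to $x$, with all ties broken by fixed rules. The tree predicts $Y_{I(x)}$. It equals $Y_i$ near $X_i$, since $X_i$ is at positive distance from all other sample points and from all leaves not containing it.

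**The forest.** The estimate $\eta_{n,M}$ is the average of $M$ trees with independent orders, and $M=\infty$ means the average over all orders. Write
$$\eta_{n,M}(x)=\sum_iW_i(x)Y_i,\qquad R_{n,M}=\mathbb E\big(\eta_{n,M}(X)-\eta(X)\big)^2 .$$
For two independent trees on the same sample, define the *collision probability* $\chi_n=\mathbb P\{I(X)=I'(X)\}$. Then $\mathbb E\sum_iW_i(X)^2\le\chi_n+1/M$. Given the inputs and the trees, the errors $Y_i-\eta(X_i)$ are independent and centred. In the regular case, Jensen's inequality therefore gives
$$R_{n,M}\le \operatorname{Lip}(\eta)^2\,\mathbb E\|X_{I(X)}-X\|^2+\sigma^2(\chi_n+1/M).\tag{1}$$

We first show that leaves are small (Lemmas 1–3). We then study their shape and prove that independent cells have little overlap (Proposition 6). Finally, we bound $\chi_n$ and obtain Theorems 8 and 9. A statement ending in ∎ records what the preceding derivation has proved.

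### 3.1 Size of the cells

#### 3.1.1 Imitating a halfspace

Let $\nu$ be a probability measure that gives no mass to hyperplanes, and let $Z_1,\dots,Z_d$ be i.i.d. from $\nu$. Put $\hat x=(x,1)$. Write a given halfspace as $H=\{x:\langle w_0,\hat x\rangle>0\}$, where $w_0\in\mathbb R^{d+1}$ is a unit vector. We tilt $H$ onto the points one at a time.

Suppose $j<d$ and the unit vector $w_j$ is orthogonal to $\hat Z_1,\dots,\hat Z_j$. Choose a unit vector $u$ orthogonal to these $j+1$ vectors, as a function of $Z_1,\dots,Z_j$. Set $w(t)=w_j\cos t+u\sin t$. For $\nu$-almost every $x$, the function $\langle w(t),\hat x\rangle$ changes sign at exactly one time $t(x)\in(0,\pi)$. Define $w_{j+1}=w(t(Z_{j+1}))$.

The level sets of $t(\cdot)$ are $\nu$-null. Hence the mass that changes side, $\nu\{x:t(x)\le t(Z_{j+1})\}$, is uniform on $[0,1]$ and independent of $Z_1,\dots,Z_j$. The final vector $w_d$ defines the hyperplane through all $d$ points. A sum of $d$ independent uniform variables is at most $\varepsilon\le1$ with probability $\varepsilon^d/d!$.

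**Lemma 1.** *Let $H$ be a halfspace and $0<\varepsilon\le1$. With probability at least $\varepsilon^d/d!$, the hyperplane through $Z_1,\dots,Z_d$ bounds a halfspace $H'$ with $\nu(H\triangle H')\le\varepsilon$.* ∎

#### 3.1.2 Mass of a leaf

Call a cut *balanced* if each side receives at most $3/4$ of the mass of the cell. Apply Lemma 1 to a halving halfspace with $\varepsilon=1/4$. A cut of $L$ through $d$ independent points from $\mu(\cdot\mid L)$ is then balanced with probability at least $\beta=4^{-d}/d!$.

Start from any leaf at any stage and insert fresh points. After each cut, follow one child, chosen using only the past. Let $p_m$ be the mass of the followed leaf after $m$ insertions. For $0<s<1$, let $D_s$ be the number of insertions made during the phase in which $s<p_m\le4s/3$.

From any moment of this phase, the expected wait for the next cut is at most $d/s$. That cut therefore occurs within $\lceil2d/s\rceil$ insertions with probability at least $1/2$. If the phase continues, the new leaf has no waiting points. The positions of its next $d$ points are independent of their arrival times. So with probability at least $\beta/2$, a balanced cut follows within another $\lceil2d/s\rceil$ insertions and ends the phase.

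Thus $D_s$ is dominated by $2\lceil2d/s\rceil$ times a geometric variable of parameter $\beta/4$, and $(\mathbb ED_s^3)^{1/3}\le C/s$. If $p_m>t$, then $m\le\sum_sD_s$, where $s$ ranges over the numbers $t(4/3)^j<1$ with $j\ge0$. The inequalities of Minkowski and Markov give $\mathbb P\{p_m>t\}\le C(mt)^{-3}$. Integrating,
$$\mathbb Ep_m^2\le C/m^2.\tag{2}$$

Let $V_i$ be the total mass of the final leaves that contain $X_i$, and condition on $X_i$ and the order. If at least $(n-1)/2$ points precede $X_i$, apply (2) to the leaf into which $X_i$ is inserted. Otherwise at least $(n-1)/2$ points follow $X_i$. Almost surely $X_i$ lies on at most one cut. The leaves containing it are then the ends of at most two paths, and (2) applies to each.

Finally, let $a\le b$. After $b$ insertions, at most $2^k(a+1)$ leaves lie fewer than $k$ levels below a leaf of the $a$-point tree. By Cauchy–Schwarz, their total mass is at most $\big(2^k(a+1)\sum_L\mu(L)^2\big)^{1/2}$. The sum runs over the leaves of the $b$-point tree, and its expectation is $\mathbb E\mu(L_b(X))\le C/b$.

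**Lemma 2.** *For $m,b\ge1$, $0\le a\le b$ and $k\ge0$:*

*(i) $\mathbb E\mu(L_m(X))^2\le C/m^2$;*

*(ii) $\mathbb E[V_i\mid X_i,\text{ the order}]\le C/n$;*

*(iii) $L_b(X)$ lies fewer than $k$ levels below $L_a(X)$ with probability at most $C\sqrt{2^k(a+1)/b}$.* ∎

#### 3.1.3 Shrinking under an arbitrary density

Insert an infinite i.i.d. sequence, and let $K_0\supset K_1\supset\cdots$ be the cells containing $X$, indexed by depth. Every cell of positive mass is eventually cut, so $L_m(X)=K_{k(m)}$ with $k(m)\to\infty$ almost surely. Let $\mathcal F_k=\sigma(K_0,\dots,K_k)$. Given $\mathcal F_k$, the point $X$ and the $d$ points that cut $K_k$ are independent with law $\mu(\cdot\mid K_k)$.

For a halfspace $H$, consider the bounded martingale $q_k=\mu(H\mid K_k)$. Suppose $\delta\le q_k\le1-\delta$, and apply Lemma 1 with $\varepsilon=\delta^2/4$. On the event in that lemma, $X$ falls in $H'$ with probability at least $\delta/2$, and then $q_{k+1}\ge1-\delta/2$. So the martingale jumps by at least $\delta/2$ with conditional probability bounded away from zero.

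Since $q_k$ converges, $\mathbb P\{\delta\le q_k\le1-\delta\}\to0$ for every $\delta>0$. Hence
$$\mathbb E(1_H(X)-q_k)^2=\mathbb Eq_k(1-q_k)\to0.$$
Halfspaces generate the Borel sets, so $X$ is $\mathcal F_\infty$-measurable up to null sets. For every bounded Borel function $\phi$, martingale convergence gives
$$\int\phi\,d\mu(\cdot\mid K_k)\to\phi(X)\quad\text{almost surely.}\tag{3}$$
This argument uses only that hyperplanes are $\mu$-null.

We must also exclude long parts of $K_k$ that carry little mass. Let $\gamma$ be the standard Gaussian measure and $\varphi=d\mu/d\gamma$. The ratio $\gamma(K_k)/\mu(K_k)$ is a nonnegative supermartingale. Almost surely, some finite integer $N$ bounds both this ratio, for all $k$, and $\varphi(X)$. Apply (3) to the countably many intersections of rational balls with sets $\{\varphi\le j\}$, $j\in\mathbb N$. Since $\gamma\ge\mu/N$ on $\{\varphi\le N\}$, we obtain
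$$\liminf_k\ \gamma\big(B(X,r)\mid K_k\big)\ge N^{-2}\quad\text{for every }r>0.\tag{4}$$

Suppose $\operatorname{diam}K_k\not\to0$. Then for some $\delta\in(0,1]$, every $K_k$ contains a point $y_k$ at distance $\delta$ from $X$. For $r\le1$, consider the sets
$$(1-s)\big(K_k\cap B(X,r)\big)+sy_k,\qquad s\in\{0,3r/\delta,6r/\delta,\dots\}\cap[0,1/2].$$
There are at least $\delta/(6r)$ of them. They are disjoint subsets of $K_k\cap B(X,2)$, and each has volume at least $2^{-d}|K_k\cap B(X,r)|$. The Gaussian density varies by a finite factor on $B(X,2)$. Therefore $\gamma(B(X,r)\mid K_k)\le C_Xr/\delta$ for all $k$, which contradicts (4) for small $r$.

Let $\tau(L)$ be the total variation distance between $\mu(\cdot\mid L)$ and the uniform law on $L$, with $\tau(L)=1$ if $L$ is unbounded. Define
$$\varepsilon_m=\mathbb E\,\tau(L_m(X)).$$
For bounded $L$ we have $2\mu(L)\tau(L)=\int_L|f-f_L|$, where $f_L$ is the average of $f$ over $L$. Take a continuous, compactly supported function $\tilde f$. The sum of these integrals over the leaves of diameter at most $\delta$ is at most $2\|f-\tilde f\|_1+o(1)$ as $\delta\to0$, uniformly over partitions. The expected mass of the other leaves tends to zero as $m\to\infty$, and $\|f-\tilde f\|_1$ can be made arbitrarily small.

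**Lemma 3.** *For every density, $\operatorname{diam}L_m(X)\to0$ almost surely and $\varepsilon_m\to0$.* ∎

### 3.2 Shape of the cells

Let $K$ be a convex body and $x$ an interior point. The *uniform chain* starts at $K_0=K$. It cuts $K_j$ through $d$ independent uniform points of $K_j$, and lets $K_{j+1}$ be the side containing $x$. Its law commutes with invertible affine maps.

#### 3.2.1 Return to a simplex

By John's theorem, we may choose affine coordinates in which
$$B(0,1)\subset K\subset B(0,d).\tag{5}$$
Call $B(0,1/2)$ the *core* of $K$. It holds at least a fraction $(2d)^{-d}$ of the volume.

Let $\Delta=\operatorname{conv}(0,e_1,\dots,e_d)$. Let $\mathcal G$ be the set of $d\times d$ matrices whose singular values all lie in $[1/8,1/4]$. Draw $g\in\mathcal G$ and $\xi\in\Delta$ independently, each uniformly with respect to Lebesgue measure. For $x$ in the core, define the random simplex
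$$S=x+g(\Delta-\xi).\tag{6}$$
Almost surely it contains $x$ in its interior. Its diameter is below $1/2$, so $S\subset K$.

We compare the facets of $S$ with the first $d+1$ cuts. The vertices of $S$ are $v_0=x-g\xi$ and $v_i=v_0+ge_i$. The map $(g,\xi)\mapsto(v_0,\dots,v_d)$ is injective with Jacobian $|\det g|\ge8^{-d}$. The vertices therefore have a bounded density on a fixed compact set of nondegenerate tuples. Passing from vertices to facet hyperplanes is a diffeomorphism onto an open set. So the tuple $(H_0,\dots,H_d)$ of facet hyperplanes has density at most $C$ with respect to $\Lambda^{\otimes(d+1)}$, where $\Lambda$ is the motion-invariant measure on hyperplanes.

The affine Blaschke–Petkantschin formula [20, Theorem 7.2.7] shows that the hyperplane through $d$ uniform points of a convex body $L$ has $\Lambda$-density
$$p_L(H)=\frac{c_d}{|L|^d}\int_{(L\cap H)^d}\operatorname{vol}_{d-1}\big(\operatorname{conv}(y_1,\dots,y_d)\big)\,dy_1\cdots dy_d .$$
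The first $d+1$ cuts of the chain thus have joint density $\prod_{j=0}^dp_{K_j}(H_j)$.

Evaluate this density at the facet hyperplanes of a simplex of the form (6). Then $S\subset K_j\subset B(0,d)$ for each $j$, and $K_j\cap H_j$ contains a facet of $S$. By compactness, every factor is at least $c$. These cuts give $K_{d+1}=S$.

**Lemma 4.** *There is $\alpha=\alpha(d)\in(0,1)$ such that, under (5) and for every $x$ in the core, the law of $K_{d+1}$ is at least $\alpha$ times the law of $S$.* ∎

The simplex satisfies $S-S\subset\frac14(K-K)$. This inclusion is affine invariant, so $\operatorname{diam}S\le\frac14\operatorname{diam}K$ in the original coordinates too.

For a regular distribution, $\mu(\cdot\mid K)$ is at least $f_0/f_1$ times the uniform law on any cell $K$. This applies both to $X$ and to the points defining the cuts. By Lemma 4, each block of $d+1$ cuts divides the diameter of the cell of $X$ by at least four, with conditional probability bounded below. The expected diameter at depth $k$ is therefore at most $Ce^{-ck}$.

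Lemma 2(iii) with $a=0$ now gives
$$\mathbb E\operatorname{diam}L_m(X)\le C\big(e^{-ck}+\sqrt{2^k/m}\big).$$
Take $k=\lfloor\frac12\log_2m\rfloor$, and note that $\tau(L)\le\operatorname{Lip}(f)\operatorname{diam}(L)/f_0$.

**Lemma 5.** *For a regular distribution, $\mathbb E\operatorname{diam}L_m(X)+\varepsilon_m\le Cm^{-c_1}$. The exponent $c_1\in(0,1]$ depends only on $d$ and $f_1/f_0$, and $C$ may depend on the distribution.* ∎

#### 3.2.2 Overlap of independent cells

Represent a convex body $L$ by the unit vector $u_L=|L|^{-1/2}1_L$ in $L^2(\mathbb R^d)$, so that
$$\langle u_L,u_{L'}\rangle=\frac{|L\cap L'|}{\sqrt{|L||L'|}}.$$
For the uniform chain from $(K,x)$, define
$$\psi_k(K,x)=\mathbb E\,u_{K_k},\qquad G_k(K,x)=\|\psi_k(K,x)\|_2^2\le1 .$$
Thus $G_k$ is the expected overlap of two independent chains that follow $x$. Let $\bar G_k(K)$ be its average over uniform $x\in K$, and put $\Gamma_k=\sup_K\bar G_k(K)$. Both $G_k$ and $\bar G_k$ are affine invariant. In particular, $\bar G_k$ has the same value on all simplices.

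An invertible matrix $g$ acts unitarily on $L^2(\mathbb R^d)$ by
$$(\pi(g)F)(v)=|\det g|^{-1/2}F(g^{-1}v).$$
Lemma 10 below shows that, for $g$ uniform on $\mathcal G$, the operator $\mathbb E\pi(g)$ has norm at most some $\lambda=\lambda(d)<1$.

Fix $x$ in the core of $K$. The map $y\mapsto x+g(y-\xi)$ sends $(\Delta,\xi)$ to $(S,x)$. Therefore
$$\psi_k(S,x)(x+\cdot)=\pi(g)\big[\psi_k(\Delta,\xi)(\xi+\cdot)\big].$$
The function in brackets does not depend on $g$. For each $\xi$, it follows that
$$G_k(S,x)=G_k(\Delta,\xi),\qquad \|\mathbb E_g\psi_k(S,x)\|_2^2\le\lambda^2G_k(\Delta,\xi).\tag{7}$$

The Markov property gives $\psi_{k+d+1}(K,x)=\mathbb E\psi_k(K_{d+1},x)$. By Lemma 4, the law of $K_{d+1}$ is $\alpha\,\mathrm{Law}(S)+(1-\alpha)Q$ for some probability measure $Q$. We average over $g$ first, and then use (7) and the convexity of the squared norm:
$$\begin{aligned}
G_{k+d+1}(K,x)&\le\alpha\lambda^2\bar G_k(\Delta)+(1-\alpha)\int G_k(L,x)\,Q(dL)\\
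&=\mathbb EG_k(K_{d+1},x)-\alpha(1-\lambda^2)\bar G_k(\Delta).
\end{aligned}$$
Outside the core, Jensen's inequality gives the last bound without its negative term.

Now let $x$ be uniform in $K$. Given $K_{d+1}$, it is uniform in $K_{d+1}$. With $\theta=(2d)^{-d}\alpha(1-\lambda^2)$, we obtain
$$\bar G_{k+d+1}(K)\le\mathbb E\bar G_k(K_{d+1})-\theta\,\bar G_k(\Delta).$$
By Lemma 4, $K_{d+1}$ is a simplex with probability at least $\theta$. Hence
$$\mathbb E\bar G_k(K_{d+1})\le\theta\,\bar G_k(\Delta)+(1-\theta)\Gamma_k.$$
The two simplex terms cancel, leaving $\Gamma_{k+d+1}\le(1-\theta)\Gamma_k$.

**Proposition 6.** *For $d\ge2$, we have $\Gamma_k\le(1-\theta)^{\lfloor k/(d+1)\rfloor}$, where $\theta>0$ depends only on $d$.* ∎

### 3.3 Consistency and rate of the forest

#### 3.3.1 Two trees on the same sample

Proposition 6 concerns independent chains with uniform points. Our two trees share a sample, and its density is arbitrary. We connect these settings over a window of insertions.

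Fix integers $1\le a\le b\le n$ and $k\ge1$. Let $r_i,r_i'$ be the ranks of $X_i$ in the two orders. Write $L_m,L_m'$ for the leaves of $X$ in the two trees, and put $A=L_a$ and $A'=L_a'$.

**Early points.** A collision requires a sample point in $L_n\cap L_n'$. By Lemma 2(ii), $L_n$ contains a point with $r_i\le b$ with probability at most $Cb/n$. The same holds for the second tree. Given the orders, the points with $r_i,r_i'>b$ are independent of $L_b$ and $L_b'$. Thus
$$\chi_n\le Cb/n+\mathbb E\min\{1,\,n\mu(L_b\cap L_b')\}.\tag{8}$$

**Removing shared points.** Let $\mathcal E$ be the $\sigma$-field generated by $X$, both orders, and the points with $\min(r_i,r_i')\le a$. It determines $A$, $A'$ and their waiting points. Define the disjoint index sets
$$J=\{i:a<r_i\le b<r_i'\},\qquad J'=\{i:a<r_i'\le b<r_i\}.$$
Given $\mathcal E$, the points indexed by $J\cup J'$ are i.i.d. from $\mu$.

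Suppose that, after its first $a$ insertions, the first tree receives only the points of $J$. A point that misses the current leaf of $X$ has no effect on that leaf's descendants. We therefore still arrive at $L_b$, unless some $i$ satisfies $a<r_i\le b$, $r_i'\le b$ and $X_i\in L_{r_i-1}$. The second order is independent of the first tree. By Lemma 2(i), this exception has probability at most
$$\frac bn\sum_{m=a}^{b-1}\frac Cm\le C\,\frac bn\log\frac{eb}a.\tag{9}$$
The same bound holds for the second tree and $J'$.

**Making the points uniform.** Put $Z=n\mu(A)\tau(A)$ and $Z'=n\mu(A')\tau(A')$. Cauchy–Schwarz and Lemma 2(i) give
$$\mathbb EZ=\mathbb EZ'\le C(n/a)\sqrt{\varepsilon_a}.\tag{10}$$
Each of $A,A'$ is unbounded with probability at most $\varepsilon_a$. Suppose both are bounded, and condition on $\mathcal E$.

The points of $J$ that fall in $A$ have law $\mu(\cdot\mid A)$, and their expected number is at most $n\mu(A)$. Couple them term by term with the start of an infinite i.i.d. uniform sequence in $A$. A maximal coupling fails with probability at most $Z$. Inserting the uniform sequence into $A$, with its waiting points, produces cells $A=K_0\supset K_1\supset\cdots$ containing $X$. After the first cut, these form a uniform chain.

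Construct $(K_j')$ from $J'$ in the same way. The two chains are conditionally independent given $\mathcal E$.

Call the outcome *good* if none of the exceptions above occurs, and $L_b,L_b'$ lie at least $k$ levels below $A,A'$ respectively. On the good event,
$$L_b=K_j\quad\text{and}\quad L_b'=K'_{j'}\quad\text{for some }j,j'\ge k.$$
The probability of the complement is controlled by (9), (10) and Lemma 2(iii).

**Bounding the overlap.** The depths $j,j'$ are random, so we sum over all of them. Define
$$\omega=\min\Big\{1,\sum_{j,j'\ge k}\langle u_{K_j},u_{K'_{j'}}\rangle\Big\},\qquad \Psi=\sum_{j\ge k}\big\|\mathbb E[u_{K_j}\mid\mathcal E]\big\|_2,$$
and define $\Psi'$ likewise. If $A$ is unbounded, set $\omega=1$ and $\Psi=\infty$, and similarly for $A'$. Conditional independence gives
$$\mathbb E[\omega\mid\mathcal E]\le\min\{1,\Psi\Psi'\}\le\min\{1,\Psi\}+\min\{1,\Psi'\}.$$

The quantity $\Psi$ depends only on $A$, its waiting points and $X$. Given $A$ and its waiting points, $X$ has law $\mu(\cdot\mid A)$. Replacing this law by the uniform law changes the conditional mean of $\min\{1,\Psi\}$ by at most $\tau(A)$.

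For uniform $X$, apply Jensen's inequality over the first cut. It shows that the $j$th term of $\Psi$ has mean square at most $\Gamma_{j-1}$. Proposition 6 then yields
$$\mathbb E\omega\le2\varepsilon_a+2\sum_{j\ge k}\sqrt{\Gamma_{j-1}}\le2\varepsilon_a+Ce^{-ck}.\tag{11}$$

**Returning from volume to mass.** Put $\rho=\mu(A)/|A|$ and $\rho'=\mu(A')/|A'|$. Every measurable $S\subset A$ satisfies $\big|n\mu(S)-n\rho|S|\big|\le Z$, and the analogous bound holds in $A'$. On the good event,
$$\begin{aligned}
n\mu(L_b\cap L_b')&\le n\min(\rho,\rho')\,|L_b\cap L_b'|+Z+Z'\\
&\le\omega\sqrt{n\rho|L_b|\cdot n\rho'|L_b'|}+Z+Z'\\
&\le\omega U+2(Z+Z'),
\end{aligned}$$
where $U=n\mu(L_b)+n\mu(L_b')$. We have $\mathbb EU\le Cn/b$, and
$$\mathbb E\min\{1,\omega U\}\le\mathbb E\sqrt{\omega U}\le\sqrt{\mathbb E\omega\,\mathbb EU}.$$
Combining these bounds with (8)–(11), we find $c_0=c_0(d)\in(0,1/2]$ such that
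$$\chi_n\le C\Big[\frac bn\log\frac{eb}a+\sqrt{\frac{2^ka}b}+\sqrt{\frac nb}\,2^{-c_0k}+\frac na\sqrt{\varepsilon_a}\Big].$$

Let $t=a/n<1$. Choose $k=\lceil\frac12\log_2(1/t)\rceil$ and $b=\lceil nt^{c_0/2}\rceil$. The first three terms are then at most $2t^{c_0/2}\log(e/t)$, $\sqrt2\,t^{1/8}$ and $t^{c_0/4}$.

**Proposition 7.** *For every density and all integers $1\le a<n$,*
$$\chi_n\le C\Big[\Big(\frac an\Big)^c+\frac na\sqrt{\varepsilon_a}\Big],$$
*where $c,C>0$ depend only on $d$.* ∎

#### 3.3.2 The risk

Fix $t\in(0,1)$ and take $a=\lceil tn\rceil$. Lemma 3 and Proposition 7 give $\limsup_n\chi_n\le Ct^c$. Since $t$ is arbitrary, $\chi_n\to0$ for every density.

We now use Stone's theorem [21]. It concerns nonnegative weights that sum to one and depend only on the inputs. It states that the risk tends to zero for every square-integrable label if:

1. $\mathbb E\sum_iW_i(X)\phi(X_i)\le C\,\mathbb E\phi(X)$ for all Borel $\phi\ge0$;
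2. $\sum_iW_i(X)1\{\|X_i-X\|>\delta\}\to0$ in probability for every $\delta>0$;
3. $\max_iW_i(X)\to0$ in probability.

Take $M=\infty$. The first condition follows from Lemma 2(ii), because
$$\mathbb E\phi(X_{I(X)})\le\sum_i\mathbb E[\phi(X_i)V_i]\le C\,\mathbb E\phi(X).\tag{12}$$
The second follows from Lemma 3 and $\|X_{I(X)}-X\|\le\operatorname{diam}L_n(X)$. The third follows from $\mathbb E\max_iW_i(X)^2\le\chi_n$.

For finite $M$, the trees are independent given the data. Applying (12) to $\phi(x)=\mathbb E[Y^2\mid X=x]$ gives
$$\mathbb E\big(\eta_{n,M}(X)-\eta_{n,\infty}(X)\big)^2\le\mathbb EY_{I(X)}^2/M\le C\,\mathbb EY^2/M.$$
For binary labels, the excess error of the majority vote is at most $2\sqrt{R_{n,M}}$ [16, Theorem 2.2].

**Theorem 8.** *Let $d\ge2$, let $X$ have a density, and let $\mathbb EY^2<\infty$. If $M_n\to\infty$, the fully grown forest of random hyperplane search trees satisfies*
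$$\mathbb E\big(\eta_{n,M_n}(X)-\eta(X)\big)^2\to0.$$
*If $Y\in\{0,1\}$, its majority vote has zero training error, and its expected test error tends to the Bayes error.* ∎

In the regular case, take $a=\lceil n^{1-c_1/4}\rceil$ for large $n$, with $c_1$ from Lemma 5. Then $a/n\le2n^{-c_1/4}$ and $(n/a)\sqrt{\varepsilon_a}\le Cn^{-c_1/8}$. By Proposition 7, $\chi_n$ decays polynomially. Since $\operatorname{diam}\Omega\le2$, Lemma 5 also gives $\mathbb E\|X_{I(X)}-X\|^2\le Cn^{-c_1}$. We substitute both bounds into (1).

**Theorem 9.** *For $d\ge2$ and a regular distribution, the same forest satisfies*
$$R_{n,M}\le Cn^{-c}+\sigma^2/M.$$
*The exponent $c>0$ depends only on $d$ and $f_1/f_0$, and $C$ does not depend on $n$ or $M$.* ∎

#### 3.3.3 The norm of the averaged action

It remains to prove the bound used in (7). This is the step that fails in dimension one.

**Lemma 10.** *Let $d\ge2$ and let $g$ be uniform on $\mathcal G$. The operator $\Pi=\mathbb E\pi(g)$ on $L^2(\mathbb R^d)$ has norm less than one.*

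*Proof.* Averaging $\pi$ over the orthogonal group gives the orthogonal projection $P$ onto radial functions. The law of $g$ is invariant under orthogonal multiplication on either side, so $\Pi=P\Pi P$. It therefore suffices to test $\Pi$ on radial functions $F,F'$.

Use polar coordinates and apply Cauchy–Schwarz in the radial variable. With $y$ uniform on the unit sphere, this gives
$$|\langle\pi(g)F,F'\rangle|\le\Xi(g)\|F\|_2\|F'\|_2,\qquad \Xi(g)=|\det g|^{-1/2}\,\mathbb E_y\|g^{-1}y\|^{-d/2}.$$
Computing the volume of the ellipsoid $gB(0,1)$ in polar coordinates gives $\mathbb E_y\|g^{-1}y\|^{-d}=|\det g|$. By Cauchy–Schwarz, $\Xi(g)\le1$, with equality only if $\|g^{-1}y\|$ is constant on the sphere. In that case $g$ is a multiple of an orthogonal matrix. Such matrices form a null set when $d\ge2$. Hence $\|\Pi\|\le\lambda:=\mathbb E\,\Xi(g)<1$. ∎

## 4 A minimax forest using rotated boxes

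The hyperplane search tree produces thin cells by chance. We now prescribe how thin they are, and obtain the optimal exponent. Assume that the distribution is regular, although continuity of $f$ will not be used. Constants in this section may depend on $d,f_0,f_1,\operatorname{Lip}(\eta)$ and $\sigma$.

Draw a uniformly random orthogonal matrix $O$, and start from the cube $O[-1,1]^d$. Cut cells at their midpoints in rounds of $d+2$ levels. Each round cuts **three times** along $Oe_1$ and once along each other axis. Continue until every leaf holds at most one sample point.

At $x$, predict the label of the nearest sample point in the last nonempty cell on the path of $x$. Almost surely, this tree equals $Y_i$ near each $X_i$. The forest averages $M$ trees with independent rotations, and (1) applies to it.

Further cuts would not change any prediction, so we may regard the tree as infinite. Put $h_j=2^{-j}$ and $s_j=nh_j^{d+2}$. After $j$ rounds, the cell $Q_j$ containing $X$ has one side $2h_j^3$ and $d-1$ sides $2h_j$. Let $T$ be the last round in which $Q_T$ contains a sample point. Then $X_{I(X)}\in Q_T$, and $Q_{T+1}$ is empty.

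**Empty boxes.** Fix $O$. A box of round $j+1$ that lies inside $\Omega$ has mass at least $ch_j^{d+2}$. The boxes meeting $\partial\Omega$ lie within distance $2\sqrt d\,h_j$ of it. By convexity this neighbourhood has volume at most $Ch_j$, so there are at most $Ch_j^{-(d+1)}$ such boxes.

Since $p(1-p)^{n-1}\le1/n$ for $p\in[0,1]$, we obtain
$$\mathbb E\big[(1-\mu(Q_{j+1}))^{n-1}\mid O\big]\le \delta_j:=e^{-cs_j}+Ch_j/s_j.\tag{13}$$

**Bias.** It follows that $\mathbb P\{T=j\}\le C\min\{1,1/s_j\}$. Using $h_j^2=n^{-2/(d+2)}s_j^{2/(d+2)}$ and summing two geometric series,
$$\mathbb E\|X_{I(X)}-X\|^2\le C\sum_{j\ge0}h_j^2\min\{1,1/s_j\}\le Cn^{-2/(d+2)}.\tag{14}$$

**Collisions.** Let $\vartheta$ be the angle between the thin axes of two independent trees. In the plane of those axes, two slabs of width $2h_j^3$ intersect in area $4h_j^6/\sin\vartheta$. Therefore
$$|Q_j\cap Q_j'|\le Ch_j^{d+2}\min\{1,h_j^2/\sin\vartheta\}.$$
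The density of $\vartheta$ is proportional to $\sin^{d-2}\vartheta$. So the expectation of the last minimum is at most $C\ell_jh_j^2$, where $\ell_j=1$ for $d\ge3$ and $\ell_j=1+j$ for $d=2$.

Consider the event that $I(X)=I'(X)$ and $T=j\le T'$. On it, some sample point lies in $Q_j\cap Q_j'$ and the other $n-1$ points avoid $Q_{j+1}$. Given $X,O,O'$, a union bound shows that its probability is at most
$$nf_1|Q_j\cap Q_j'|\,(1-\mu(Q_{j+1}))^{n-1}.$$
We bound the volume as above, average over $X$ using (13), and then average over the rotations. The result is $C\ell_js_jh_j^2\delta_j$. The same event also has probability at most $\mathbb P\{T=j\}\le\delta_j$. By symmetry between the trees,
$$\chi_n\le C\sum_{j\ge0}\ell_j\delta_j\min\{1,s_jh_j^2\}
\le C\sum_{j\ge0}\ell_j\Big[s_je^{-cs_j}h_j^2+\min\Big\{\frac1{nh_j^{d+1}},\,h_j^3\Big\}\Big].$$

Without the factor $\ell_j$, the first terms sum to $O(n^{-2/(d+2)})$ and the second to $O(n^{-3/(d+4)})$. We have $3/(d+4)\ge2/(d+2)$ for $d\ge2$. Both series decay geometrically beyond an index of order $\log n$, so $\ell_j=1+j$ costs one logarithm. We combine this with (14) and (1).

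**Theorem 11.** *For a regular distribution, the fully grown forest of rotated boxes satisfies*
$$R_{n,M}\le\frac{\sigma^2}M+\begin{cases}Cn^{-2/(d+2)},&d\ge3,\\ Cn^{-1/2}\log n,&d=2.\end{cases}$$
∎

No estimator has a smaller worst-case order than $n^{-2/(d+2)}$ for Lipschitz regression, even with uniform inputs on a cube and Gaussian noise [22]. For $d\ge3$, this forest is therefore minimax optimal once $M\ge n^{2/(d+2)}$.

## 5 Sample size and the limits of benign overfitting

### 5.1 Axis-parallel and oblique cuts

The logarithmic barrier also holds for our rule of choosing the nearest point in a cell, so the improvement comes from the cuts. Suppose the cell is an axis-parallel box containing $x$. Its nearest sample point $X_i$ is a *layered nearest neighbour* of $x$, meaning that the box spanned by $x$ and $X_i$ contains no other sample point.

For uniform inputs on a cube, the expected number of these neighbours is $O(\log^{d-1}n)$ [8]. Weights supported on $N$ points satisfy $\sum_iW_i^2\ge1/N$. With noise variance $\sigma^2$ and label-independent cuts, Jensen's inequality gives a risk of at least $c\sigma^2/\log^{d-1}n$.

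Reaching risk $\epsilon$ with such a forest thus requires $\exp(\Omega(\epsilon^{-1/(d-1)}))$ samples. The hyperplane search forest needs only $\epsilon^{-O(1)}$ samples. The forest of Section 4 needs $O(\epsilon^{-(d+2)/2})$ when $d\ge3$. For both, $O(1/\epsilon)$ trees suffice.

### 5.2 The hypotheses of the consistency theorem

Suppose $\operatorname{Var}(Y\mid X)=\sigma^2>0$. Then $R_{n,M}\ge\sigma^2\,\mathbb E\sum_iW_i(X)^2$, and at most $M$ weights are nonzero.

If $d=1$, the closed leaves are the intervals cut out by the sample, so every tree is the nearest neighbour rule. The same happens when $X$ is uniform on a circle in the plane. A cut meets the circle only at its two defining points. Each arc between consecutive sample points therefore lies in one closed leaf, together with its endpoints.

**Proposition 12.** *Under this noise assumption, the hyperplane search forest has $R_{n,M}\ge\sigma^2/M$. If $d=1$, or if $X$ is uniform on a circle in $\mathbb R^2$, then $R_{n,M}\ge\sigma^2$ for every $M$.* ∎

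The failure on the circle comes from the variance, and pruning repairs it. Let $Y$ be bounded, and assume only that hyperplanes are $\mu$-null. Grow one tree from the first $m$ points. In each leaf, average the labels of the other $n-m$ points that fall there, and predict zero if there are none.

By (3), the mean of $\eta$ over $L_m(X)$ tends to $\eta(X)$ in $L^2$ as $m\to\infty$. A leaf of mass $p$ receives $N\sim\mathrm{Bin}(n-m,p)$ labels. Its mean is estimated with expected squared error $O(\mathbb E(N+1)^{-1})=O(1/((n-m)p))$. Weighting by $p$ and summing over at most $m+1$ leaves gives $O((m+1)/(n-m))$.

**Corollary 13.** *If $\mu$ gives no mass to hyperplanes and $Y$ is bounded, this pruned tree is consistent whenever $m\to\infty$ and $m/n\to0$.* ∎

## 6 Discussion

### 6.1 Other rules inside a leaf

The proofs of Theorems 8 and 9 use two facts about the selected point: it lies in the closed leaf, and its selection ignores the labels. They therefore apply to a uniformly chosen sample point of the leaf. By Jensen's inequality, they also apply to the average of all labels in the leaf. That version no longer interpolates, but it is invariant under every invertible affine change of the inputs.

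### 6.2 The exponent of the hyperplane search forest

Our exponent comes from the rare event that $d+1$ consecutive cuts carve out a simplex of a prescribed kind, so it is unlikely to be sharp. We do not know the true rate of this forest, even for uniform inputs in a triangle. We also do not know whether another fully grown forest can remove the logarithm from Theorem 11 in the plane.

### 6.3 Cuts that depend on the labels

Both forests choose their cuts without looking at the labels, and this is what makes the noise terms in (1) independent of the weights. Our results do not cover Breiman's split criterion. It remains open whether a fully grown forest that picks the best of several random hyperplanes, using the labels, still has vanishing variance.
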